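# When a Quota of Tasks Identifies Present Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many deadlines apply to a quota, such as a number of files to examine. Heidhues and Strack show that the completion time of a single task does not identify present bias when the payoff distribution is unknown. We ask what changes when the agent must complete several identical tasks, at most one per period, by one deadline. With two tasks and four periods, the hypothesis that she is patient and time-consistent is already refutable without a parametric assumption. Our main result concerns large quotas. Suppose she has long-run discount factor $\delta=1$, present bias $\beta$ and belief $\hat\beta\ge\beta$. Suppose also that her payoff density is log-concave, and is smooth and positive on a closed support containing zero. The analyst allows every $\delta\le1$ and every stationary payoff distribution with a finite mean. As the quota and the horizon grow, completion probabilities identify $\delta$ and $\beta/(\hat\beta(2-\hat\beta))$, and hence whether the agent is present-biased. They identify $\beta$ and $\hat\beta$ separately if the density is not constant on the range of her cutoffs. If it is constant there, she behaves exactly like some fully naive agent.

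## 1 Introduction

Work that piles up before a deadline is often read as a sign of present bias. Heidhues and Strack (2019, 2021) show that this reading is unfounded for a single task. Their agent draws the payoff of completing the task each period from a fixed distribution, which the analyst does not observe. Whatever the discount parameters of a sophisticated or fully naive agent, some distribution reproduces any increasing profile of completion probabilities. Estimates from such data, as in Martinez, Meier and Sprenger (2023), therefore depend on the assumed distribution. Heffetz, O'Donoghue and Schneider (2023) study the identification problem with successive deadlines and forgetting. Positive results for dynamic discrete choice, such as Abbring, Daljord and Iskhakov (2025) and Tsubota (2026), take the distribution of the shocks as known and use observed states.

One application that motivates Heidhues and Strack does not involve a single task. The patent examiners of Frakes and Wasserman (2020) face a quota. In this paper, we ask whether the impossibility result survives when the agent has several copies of the task to complete. We add no prices, covariates, commitment choices or elicited values. The analyst still sees only when tasks get done.

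Section 2 sets up the model, a stochastic version of the multi-task problem of O'Donoghue and Rabin (1999). Section 3 gives a test that uses two tasks and four periods. Every patient time-consistent agent passes it, and a naive agent with $\beta=1/2$ and exponential costs fails it.

Section 4 derives the recursion behind the agent's cutoffs. For a patient time-consistent agent it is that of Derman, Lieberman and Ross (1972). Our asymptotic results concern *regular* agents. They have $\delta=1$ and a log-concave payoff density that is smooth and positive on a closed support containing zero.

Section 5 studies the pace of work. A regular time-consistent agent with $k$ tasks and $n$ periods left works with probability close to $k/n$ when both are large, as follows from Albright and Derman (1972). We show that a regular present-biased agent departs from this pace in a definite direction. The limiting pace does not, however, separate the size of the bias from the shape of the payoff distribution.

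Section 6 contains the main result. If the data come from a regular agent, any model that fits them must have the correct $\delta$ and the correct value of $\Lambda=\beta/(\hat\beta(2-\hat\beta))$. If her density is not constant on the range of her cutoffs, it must also have the correct $\beta$ and $\hat\beta$. The competing models may have any $\delta\le 1$, any $\beta\le\hat\beta\le1$ and any distribution with a finite mean. The result is stable: a close enough fit to finitely many probabilities forces the parameters to be close. Heidhues and Strack obtain partial identification for a sophisticated agent whose continuation values are observed. With a quota, the timing data reveal the marginal continuation values up to an affine transformation, and sophistication need not be assumed.

Section 7 discusses the limits of these results.

## 2 Setup

An agent must complete $K$ identical tasks in periods $t=1,\dots,T$, where $K<T$. She can complete at most one per period. In period $t$ she observes a payoff $y_t$ and receives $u_t=y_t$ if she completes a task and $u_t=0$ otherwise. Payoffs are independent draws from a distribution $F$ with finite mean $\mu$.

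Self $t$ maximizes the expectation of $u_t+\beta\sum_{r>t}\delta^{r-t}u_r$ and believes that later selves use $\hat\beta$ in place of $\beta$. Like Heidhues and Strack, we study the perception-perfect equilibrium in which indifferent selves wait. A *model* is a tuple $M=(\delta,\beta,\hat\beta,F)$ with
$$0<\delta\le1,\qquad 0<\beta\le\hat\beta\le1 .$$
The agent is *patient* if $\delta=1$, *sophisticated* if $\hat\beta=\beta$, and *fully naive* if $\hat\beta=1$.

She is in *state* $(n,k)$ if $k$ tasks are outstanding and $n$ periods remain after the current one. If $k=n+1$ she has to work, so we reserve the word state for $1\le k\le n$. The analyst observes the probability $p_{n,k}$ that a task is completed in state $(n,k)$. It does not depend on $K$ or $T$. When these probabilities are interior, a single problem with $T=2K$ reaches every state with $n\le K$.

**Definition.** A model is *regular* if $\delta=1$, the support of $F$ is a closed interval $S$ containing $0$, and $F$ has a log-concave density $f$ that is positive and twice continuously differentiable on $S$.

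The support may be unbounded. Normal, logistic and extreme value payoffs qualify, as do exponential costs and uniform payoffs on an interval containing zero. We use regularity only for the model that generates the data. The analyst does not impose it.

**Remark 1.** Making a single task mandatory does not help the analyst. Theorem 2 of Heidhues and Strack (2019) rationalizes any non-decreasing interior profile for a sophisticated agent with any $(\beta,\delta)$ and a zero penalty for non-completion. Move the mass of their distribution at or below zero to one negative point, chosen to make the mean zero. Behavior is unchanged, and a compulsory final period is now equivalent to the zero penalty.

## 3 Examples on What Further Tasks Reveal

Two tasks and four periods produce four probabilities: $p_{3,2}$, $p_{2,2}$, $p_{2,1}$ and $p_{1,1}$.

**Proposition 1 (A Two-Task Test).** *Let $\delta=\beta=\hat\beta=1$ and let $F$ have a finite mean. If $p_{2,2}\le1/2$, then $p_{3,2}\ge p_{1,1}$. If $p_{2,1}\ge1/2$, then $p_{3,2}\le p_{1,1}$.*

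The test works because the cutoffs in states $(2,1)$ and $(2,2)$ lie at equal distances from the cutoff in state $(1,1)$. This cardinal fact holds for every distribution.

**Example 1.** Let $\delta=\hat\beta=1$ and $\beta=1/2$, and let the cost $-y_t$ be exponential with mean one. Then
$$p_{3,2}\approx0.365,\qquad p_{2,2}\approx0.495,\qquad p_{2,1}\approx0.271,\qquad p_{1,1}\approx0.393 .$$
The agent works more often when the deadline is nearer and when more tasks are left. Nevertheless $p_{2,2}<1/2$ and $p_{3,2}<p_{1,1}$, so no patient time-consistent agent behaves in this way.

**Example 2.** Consider two patient agents. The first is sophisticated with $\beta=3/4$ and has payoffs uniform on $[-1,1]$. The second is fully naive with $\beta=4/5$. Her distribution has atoms of mass $1/8$ at $\pm4/5$ and is uniform in between. By the construction in Theorem 3, the two have the same $p_{n,k}$ in every state. Theorem 2 shows that a regular agent can be confused in this way only if her density is flat on the range of her cutoffs.

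## 4 Preliminary Analysis: Recursive Structure

Write $b=1-\hat\beta$ and $\rho=\hat\beta/\beta$, and define
$$P(w)=1-F(\beta w),\qquad Y(w)=1-F(\hat\beta w),\qquad H(w)=\mathbb E\big[(y-w)\mathbf 1_{y>\hat\beta w}\big].$$
If postponing a task has long-run value $w$, then $P(w)$ is the actual probability of working and $Y(w)$ is the predicted one. The predicted long-run gain from the opportunity to work is $H(w)$.

**Lemma 1 (Recursion for Marginal Values).** *In every model $p_{n,k}=P(w_{n,k})$, where the marginal values $w_{n,k}$ are determined by $w_{1,1}=\delta\mu$ and*
$$\sum_{j\le k}(w_{n+1,j}-\delta w_{n,j})=\delta H(w_{n,k})\quad(1\le k\le n),\qquad \sum_{j\le n+1}w_{n+1,j}=\delta\mu+\delta\sum_{j\le n}w_{n,j}.\tag{1}$$

*Proof.* Let $V_{n,k}$ be the perceived $\delta$-discounted value of entering the last $n$ periods with $k$ tasks, so that $V_{n,0}=0$. Put $w_{n,k}=\delta(V_{n,k}-V_{n,k-1})$. In state $(n,k)$ the agent works if and only if $y>\beta w_{n,k}$. Earlier selves expect her to work if and only if $y>\hat\beta w_{n,k}$. Hence $V_{n+1,k}=\delta V_{n,k}+H(w_{n,k})$ for $k\le n$, and $V_{n+1,n+1}=\mu+\delta V_{n,n}$. Substituting $\delta V_{n,k}=\sum_{j\le k}w_{n,j}$ gives (1). ∎

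For a regular model define
$$s(w)=-H'(w)=Y(w)+bwY'(w)=P(\rho w)+b\rho wP'(\rho w).\tag{2}$$
Differencing (1) then gives
$$w_{n+1,k}-w_{n,k}=\int_{w_{n,k}}^{w_{n,k-1}}s(t)\,dt\qquad(2\le k\le n).\tag{3}$$

**Lemma 2 (Interlacing).** *For a regular model there is an open interval $I=(\underline w,\overline w)$, with $\underline w\le0\le\overline w$ and $\hat\beta I\subseteq\operatorname{int}S$, that has the following properties.*

*i) On $I$, $0<s<1$ and $s'<0$. If $\hat\beta=1$, then $I=\operatorname{int}S$. If $\hat\beta<1$, then $I$ is bounded, $s$ is $C^2$ with $s'<0$ on its closure, $H(\overline w)=0$, and $H(\underline w)=\mu-\underline w$.*

*ii) With the conventions $w_{n,0}=\overline w$ and $w_{n,n+1}=\underline w$, we have $w_{n,k}<w_{n+1,k}<w_{n,k-1}$ for all $n\ge0$ and $1\le k\le n+1$.*

The actual cutoffs thus lie in $\beta I\subseteq\hat\beta I$. On $I$ the function $P$ is strictly decreasing with values in $(0,1)$, so the data reveal how the marginal values are ordered. We call $w_{n,1},\dots,w_{n,n}$ *row* $n$, and we call the intervals $[w_{n,k},w_{n,k-1}]$, $2\le k\le n$, its *cells*.

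## 5 Present Bias Distorts the Pace of Work

Let $N_n(w)$ be the number of entries of row $n$ that exceed $w$.

**Theorem 1 (Pace of Work).** *Consider a regular model.*

*i) For each compact $J\subset I$ there is a constant $C$ such that $|N_n(w)-ns(w)|\le C\log n$ for all $w\in J$ and $n\ge2$.*

*ii) If $n\to\infty$ and $k/n\to x\in s(I)$, then $w_{n,k}\to s^{-1}(x)$ and $p_{n,k}\to\pi(x):=P(s^{-1}(x))$.*

*iii) If $\beta=1$, then $\pi(x)=x$. If $\beta<1$, then $\pi(x)<x$ for $x>1-F(0)$ and $\pi(x)>x$ for $x<1-F(0)$.*

The share of periods in which work is pleasant is $1-F(0)$. When the quota requires more than this share, the marginal task is unpleasant and a present-biased agent falls behind. When it requires less, she runs ahead.

This distortion is visible in a single long spell. Over $m$ periods, with $m\to\infty$ and $m/n\to0$, the ratio $k/n$ stays near $x$. By the law of large numbers for martingale differences, the share of these periods in which she works converges in probability to $\pi(x)$.

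The limiting pace still confounds $\beta$ with $F$. For a fully naive agent, $\pi(x)=1-F(\beta F^{-1}(1-x))$. For any $a>0$, this expression is unchanged when $y$ is replaced by $\operatorname{sgn}(y)|y|^a$ and $\beta$ by $\beta^a$. Measuring the bias requires finer features of the data.

## 6 Time Preferences of Regular Agents are Identified from a Quota

### 6.1 The Main Result

Define
$$\Lambda=\frac{\beta}{\hat\beta(2-\hat\beta)}=\frac1{\rho(1+b)} .$$
Since $\beta\le\hat\beta\le1$, we have $2-1/\Lambda\le\beta\le\Lambda\le1$. In particular, $\Lambda=1$ if and only if the agent is time-consistent.

**Theorem 2 (Identification).** *Let $M=(1,\beta,\hat\beta,F)$ be regular. Let $M_i=(\delta_i,\beta_i,\hat\beta_i,F_i)$ be any sequence of models, regular or not, with $p^i_{n,k}\to p_{n,k}$ in every state.*

*i) Then $\delta_i\to1$ and $\Lambda_i\to\Lambda$.*

*ii) If $\beta=1$, or if $f$ is not constant on $\beta I$, then also $\beta_i\to\beta$ and $\hat\beta_i\to\hat\beta$.*

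Taking a constant sequence gives point identification from the full array $(p_{n,k})$. The condition in ii) holds for every $\beta\le\hat\beta$ when payoffs are normal, logistic or extreme value, or when costs are exponential. It also holds for the time-consistent agent with uniform payoffs in Example 2 of Heidhues and Strack (2019), whom their parametric fits assign values of $\beta$ between $0.56$ and $0.82$.

**Corollary 1 (Finite and Inexact Data).** *Let $M$ be regular and satisfy the condition in ii). For every $\varepsilon>0$ there are $\bar n$ and $\eta>0$ such that any model whose probabilities are within $\eta$ of $p_{n,k}$ for all $n\le\bar n$ has parameters within $\varepsilon$ of $(1,\beta,\hat\beta)$.*

Otherwise, counterexamples for $\bar n=i$ and $\eta=1/i$ would contradict Theorem 2. When $F$ has a density, each $p_{n,k}$ is continuous in $\delta$. The same $\varepsilon$-bound therefore holds for the identified set when the true $\delta$ is sufficiently close to one.

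To see why Theorem 2 holds, take a rival model that fits the data exactly. Its marginal values must be ordered like the true ones, so they are essentially $\varphi(w_{n,k})$ for some non-decreasing $\varphi$. With one task the marginal values form a single monotone sequence, and the gaps between its terms can be stretched. With a quota they fill $I$. We show that the rival must then satisfy (3) with lengths measured by $\varphi$, which leaves almost no freedom.

**Lemma 3 (Rigidity).** *Consider a regular model. Let $\varphi:I\to\mathbb R$ be continuous and non-decreasing, with*
$$\varphi(w_{n+1,k})-\varphi(w_{n,k})=\int_{w_{n,k}}^{w_{n,k-1}}s\,d\varphi\qquad(2\le k\le n).\tag{4}$$
*Then $\varphi$ is affine.*

The analyst thus recovers the actual probability of working $P$ and the predicted gain $H$ on a common cardinal scale. Equation (2) links the two. The parameter $\rho$ stretches the argument of $P$, whereas $b$ multiplies its slope. These effects coincide when $P$ is linear. Under log-concavity they can be told apart in every other case.

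The proof borrows two ideas. Recursion (3) is a monotone difference scheme for a conservation law, and we use the comparison principle and the entropy dissipation terms familiar from such schemes (Crandall and Majda, 1980). The dissipation terms sum to order $\log n$, in line with the logarithmic regret in online selection problems (Lueker, 1998; Bray, 2019). Here the divergence of this sum is what yields identification.

### 6.2 The Exceptional Case

**Theorem 3 (Flat Densities).** *Let $M$ be regular with $\hat\beta<1$, and let $f$ be constant on $\beta I$. Then some model $(1,\Lambda,1,\tilde F)$ has the same completion probabilities in every state, and $\Lambda>\beta$.*

For a regular agent with $\hat\beta<1$, the condition in Theorem 2 ii) is therefore necessary and sufficient for point identification. Even when it fails, $\Lambda$ bounds the bias. In Example 2, $\Lambda=0.8$ confines $\beta$ to $[0.75,0.8]$, and both endpoints are attained.

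## 7 Discussion

The impossibility result of Heidhues and Strack depends on there being only one task. In the same stationary environment, a large quota reveals whether a regular agent is present-biased. Outside the flat case it also reveals the size of the bias and how much of it she anticipates.

Our results have limits. We prove exact identification only when the true $\delta$ equals one. For $\delta$ near one we have the approximate statement after Corollary 1, and exact identification at a fixed $\delta<1$ remains open. Regularity excludes costs that are bounded away from zero, and we do not allow agents to overestimate their bias. We give no rate at which the identified set shrinks, so precise estimates may require a great deal of data. Finally, we maintain independent, stationary payoffs and a single agent or a homogeneous population. Fatigue or learning by doing would make payoffs depend on past work and would need a separate analysis.

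## Appendix

We begin with properties of $H$ that hold in every model.

**Lemma 4.** *For $u<v$:*

*i) $H(u)-H(v)=\int_u^vY(t)\,dt+b\int_{(u,v]}t\,dY(t)$.*

*ii) If $u\le0$, then $H(u)\ge H(v)$. If $v\ge0$, then $H(u)+u\le H(v)+v$.*

*iii) If $v\le0$, then $H(u)-H(v)\ge P(v)(v-u)$. If $u\ge0$, then $H(u)-H(v)\le P(u)(v-u)$.*

*iv) For $x\in[u,v]$, $H(x)$ is within distance $v-u$ of the interval between $H(u)$ and $H(v)$.*

**Proof of Lemma 4.** Part i) follows from $H(w)=\mathbb E(y-\hat\beta w)^+-bwY(w)$ and integration by parts. With $B=\{\hat\beta u<y\le\hat\beta v\}$,
$$H(u)-H(v)=(v-u)Y(v)+\mathbb E[(y-u)\mathbf 1_B]=(v-u)Y(u)+\mathbb E[(y-v)\mathbf 1_B].$$
The first expectation is non-negative if $u\le0$, and the second is non-positive if $v\ge0$. This gives ii). It also gives iii), because $Y\ge P$ on $(-\infty,0]$ and $Y\le P$ on $[0,\infty)$. By ii), $H(v)\le H(x)\le H(u)$ if $x\le0$, and $H(u)-(x-u)\le H(x)\le H(v)+(v-x)$ if $x\ge0$. This gives iv). ∎

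**Proof of Proposition 1 and Example 1.** Let $\delta=\hat\beta=1$ and $d=H(\mu)\ge0$. By (1) and Lemma 4 i),
$$w_{1,1}=\mu,\qquad w_{2,1}=\mu+d,\qquad w_{2,2}=\mu-d,\qquad w_{3,2}=\mu-d+\int_{\mu-d}^{\mu+d}Y(t)\,dt .$$
If $\beta=1$, then $Y=P$, so $d(2p_{2,1}-1)\le w_{3,2}-w_{1,1}\le d(2p_{2,2}-1)$. The proposition follows because $P$ is non-increasing. In Example 1, $\mu=-1$, $d=1/e$, $w_{3,2}=-1+d-2d\sinh d$, and $P(w)=1-e^{w/2}$ for $w\le0$. ∎

**Proof of Lemma 2.** Replacing $y$ by $-y$ preserves regularity. Marking the reflected model by a check, direct computation and (1) give
$$\check H(-w)=H(w)+w-\mu,\qquad \check s(-w)=1-s(w),\qquad \check w_{n,k}=-w_{n,n+1-k}.\tag{5}$$

If $\hat\beta=1$, then $s=1-F$ and i) holds with $I=\operatorname{int}S$. Put $\Phi(u,v)=\mathbb E[\min\{\max\{y,u\},v\}]$, allowing infinite $u$ and $v$.

Now let $\hat\beta<1$ and write $z=\hat\beta w$. Then
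$$s(w)=1-F(z)-bzf(z),\qquad -s'(w)/\hat\beta=(1+b)f(z)+bzf'(z).$$
If $\sup S=0$, take $\overline w=0$. Otherwise let $m(z)=\mathbb E[y-z\mid y>z]$ on $[0,\sup S)$. A log-concave density has a non-decreasing hazard rate and a non-increasing $m$ (Bagnoli and Bergstrom, 2005). Bounding $f$ and $1-F$ beyond $z$ by their exponential tangents gives
$$-f'/f\le f/(1-F)\le1/m .$$
We have $H(w)=(1-F(z))(m(z)-bw)$, and $m$ tends to zero at $\sup S$ if that point is finite. So $H$ has a unique zero $\overline w>0$ with $\hat\beta\overline w<\sup S$. On $[0,\overline w]$ we have $bz\le\hat\beta m(z)$. Hence $0<s\le1$ and $-s'/\hat\beta\ge(1+b-\hat\beta)f>0$ there. Defining $\underline w$ in the same way through (5) completes i). Put $\Phi(u,v)=u+\int_u^vs$.

In both cases (1) and the boundary conventions give
$$w_{n+1,k}=\Phi(w_{n,k},w_{n,k-1})\qquad(n\ge0,\ 1\le k\le n+1).$$
Since $u<\Phi(u,v)<v$ whenever $\underline w\le u<v\le\overline w$, part ii) follows by induction. ∎

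**Proof of Theorem 1.** *Part i).* The entries of a row are distinct, so by (5) it suffices to prove the upper bound on $N_n$.

*Case $\hat\beta=1$.* We use the standard comparison with the exponential distribution. Write $y=Q(E)$, where $E$ is standard exponential and $Q(t)=F^{-1}(1-e^{-t})$. The function $Q$ is concave because the hazard rate is non-decreasing. With $x=s(u)$ and $x'=s(v)$, Jensen's inequality gives $\Phi(u,v)\le Q(-\log x+x-x')$, that is,
$$s(\Phi(u,v))\ge xe^{-(x-x')}.$$
The right side is non-decreasing in $x$ and in $x'$ on $[0,1]$. Let $t_0=1$ and $t_{n+1}=t_ne^{-t_n}$. Since $1\le1/t_{n+1}-1/t_n\le1+t_n$, we have $n+1\le1/t_n\le n+2+\log n$ for $n\ge1$. Induction now gives $s(w_{n,k})\ge kt_n$ for $0\le k\le n+1$, the case $k=n+1$ being $(n+1)t_n\le1$. Hence $N_n(w)\le s(w)/t_n\le ns(w)+2+\log n$.

*Case $\hat\beta<1$.* Let $\gamma>0$ be the minimum of $|s'|$ on the closure of $I$, and let $\Delta_n=1/(\gamma(n+1))$. For a constant $C_0\ge2$ chosen below, set $\ell_0=1$, $\ell_{n+1}=\ell_n+C_0\Delta_n$ and
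$$B_n(w)=(n+1)s(w)+\frac{\ell_n}{w-\underline w},\qquad B_n(\underline w)=\infty .$$
We claim that $B_n(w_{n,k})\ge k$ for $0\le k\le n+1$. As $B_n$ is decreasing, this gives $N_n(w)\le B_n(w)$, which is the required bound.

The claim is trivial for $k=0$ and $k=n+1$, and hence for $n=0$. Assume it for $n$ and fix $1\le k\le n+1$. If $B_n(\overline w)\ge k$, then $B_{n+1}\ge k$ everywhere. Otherwise let $u$ solve $B_n(u)=k$, and let $v\le\overline w$ be the largest point with $B_n(v)\ge k-1$. Then $w_{n,k}\le u$, $w_{n,k-1}\le v$, $B_n(u)-B_n(v)\le1$ and $0<v-u\le\Delta_n$.

The map $\Phi$ is non-decreasing in both arguments, so $w_{n+1,k}\le c:=\Phi(u,v)$. With $\epsilon=\Delta_n/(c-\underline w)$, the inequality $B_{n+1}(c)\ge k$ that we need reads
$$B_n(u)-B_n(c)\le s(c)+C_0\epsilon .\tag{6}$$
The left side is at most one, so (6) holds if $\epsilon\ge1/2$. If $\epsilon<1/2$, then $u-\underline w\ge(c-\underline w)/2$. Hence $|B_n''/B_n'|\le C_1/(c-\underline w)$ on $[u,v]$, and $|B_n'|$ varies there by a factor of at most $e^{C_1\epsilon}$. Therefore
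$$B_n(u)-B_n(c)\le e^{C_1\epsilon}\,\frac{c-u}{v-u}\le e^{C_1\epsilon}\big(s(c)+\Delta_n\max|s'|\big)\le s(c)+C_2\epsilon .$$
The last step uses $\Delta_n\le(\overline w-\underline w)\epsilon$. The constants $C_1$ and $C_2$ depend only on $s$ and $I$, so $C_0=\max\{2,C_2\}$ works.

*Parts ii) and iii).* If $w'<s^{-1}(x)<w''$ in $I$, then by i) eventually $N_n(w'')<k<N_n(w')$. This proves ii). If $\beta=1$, then $s=P$. If $\beta<1$, then $\rho>1$ or $b>0$, and (2) gives
$$s>P\ \text{ on } I\cap(-\infty,0),\qquad s<P\ \text{ on } I\cap(0,\infty).\tag{7}$$
Since $s(0)=P(0)=1-F(0)$, this proves iii). ∎

Theorem 1 implies that the marginal values are dense in $I$. It also implies that, for large $n$, the cells of row $n$ cover any given compact subset of $I$, with lengths there tending to zero uniformly.

**Proof of Lemma 3.** Fix a compact interval $J\subset I$, and choose $n_0$ such that the cells of every row $n\ge n_0$ cover $J$. On the cell $[u,v]=[w_{n,k},w_{n,k-1}]$, put $c=w_{n+1,k}$ and
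$$D^\varphi_n(w)=\int_u^w(1-s)\,d\varphi\quad\text{for }w\le c,\qquad D^\varphi_n(w)=\int_w^vs\,d\varphi\quad\text{for }w\ge c .$$
By (4) the two expressions agree at $c$. So $D_n^\varphi$ is continuous, non-negative, and zero at the ends of cells. By interlacing, $N_{n+1}-N_n$ equals one on $[u,c)$ and zero on $[c,v)$. Thus $dD_n^\varphi=(N_{n+1}-N_n-s)\,d\varphi$. Summing, $L_n^\varphi=\sum_{r=n_0}^{n-1}D_r^\varphi$ satisfies on $J$
$$dL_n^\varphi=Z_n\,d\varphi,\qquad Z_n=N_n-N_{n_0}-(n-n_0)s,\qquad |Z_n|\le C\log n,\tag{8}$$
where the bound is Theorem 1 i). By (3) the identity function also satisfies (4). Write $D_n$ and $L_n$ for the corresponding functions.

*$L_n$ grows logarithmically.* Let $a=\min_J\min\{s,1-s\}>0$. On a cell inside $J$, $D_n(w)\ge a\min\{w-u,v-w\}$, so the integral of $D_n$ over the cell is at least $a(v-u)^2/4$.

Take an interval $J'\subseteq J$ of length $\ell$. For large $n$, the cells inside $J'$ have total length at least $\ell/2$, and there are at most $2n\ell\max_J|s'|$ of them. By the Cauchy–Schwarz inequality, $\int_{J'}D_n\ge c_1\ell/n$, with $c_1>0$ independent of $J'$. The average of $L_n$ over $J'$ is therefore at least $c_1\log n-O(1)$. By (8), $L_n\ge(c_1-C\ell)\log n-O(1)$ throughout $J'$. Covering $J$ by finitely many short intervals gives $c_2>0$ such that, for large $n$,
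$$L_n\ge c_2\log n\quad\text{on }J.\tag{9}$$

*$\varphi$ is absolutely continuous.* Let $R_n=L_n^\varphi/L_n$. Suppose that $\varphi'(w)$ exists in $[0,\infty]$. If $w$ is an end of a cell of row $n$, then $D_n^\varphi(w)=D_n(w)=0$. Otherwise $D_n^\varphi(w)/D_n(w)$ is $1+o(1)$ times the difference quotient of $\varphi$ between $w$ and an end of its cell. Now $R_n(w)$ is an average of these ratios with weights $D_r(w)$, and the sum of the weights diverges by (9). Hence
$$R_n(w)\to\varphi'(w).\tag{10}$$
A monotone function has a finite derivative almost everywhere, so $R_n$ is bounded at some point of $J$. By (8), $L_n^\varphi$ and $L_n$ vary by $O(\log n)$ over $J$. With (9), this makes $R_n$ uniformly bounded on $J$. So $\varphi'$ is nowhere infinite on $J$. By de la Vallée Poussin's theorem, the singular part of a continuous non-decreasing function is carried by the set where its derivative is $+\infty$ (Saks, 1937, Chapter IV, §9). Thus $\varphi$ is absolutely continuous on $J$.

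*$\varphi'$ is constant.* The function $R_n$ is now absolutely continuous, and by (8)
$$R_n'=\frac{Z_n}{L_n}\,(\varphi'-R_n)\quad\text{almost everywhere.}$$
The first factor is uniformly bounded by (8) and (9). The second tends to zero in $L^1(J)$ by (10) and bounded convergence. So the total variation of $R_n$ on $J$ tends to zero. By (10), $\varphi'$ is almost everywhere constant on $J$. As $J$ was arbitrary, $\varphi$ is affine. ∎

**Proof of Theorem 2.** It suffices to show that every subsequence has a further subsequence along which the conclusions hold, so we pass to subsequences freely. We write $\sigma,\tau$ for states and call $w_\sigma$ the *level* of $\sigma$. If $w_\sigma<w_\tau$, then $p_\sigma>p_\tau$. Hence
$$w_\sigma<w_\tau\quad\Longrightarrow\quad w^i_\sigma<w^i_\tau\ \text{ for all large } i.\tag{11}$$

*Step 1: The normalized rivals converge.* Choose $n_0\ge3$ such that every row $n\ge n_0$ has an entry in $(w_{2,2},w_{2,1})$. Let $\lambda_i=w^i_{n_0,1}-w^i_{n_0,n_0}$, which is positive for large $i$, and put
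$$X^i_\sigma=\frac{w^i_\sigma-w^i_{1,1}}{\lambda_i},\qquad h^i_\sigma=\frac{\delta_iH_i(w^i_\sigma)}{\lambda_i},\qquad \kappa_i=\frac{(1-\delta_i)w^i_{1,1}}{\lambda_i}.$$
Then (1) becomes
$$h^i_{n,k}=\sum_{j\le k}\big(X^i_{n+1,j}-\delta_iX^i_{n,j}+\kappa_i\big),\qquad \sum_{j\le n+1}X^i_{n+1,j}=\delta_i\sum_{j\le n}X^i_{n,j}-n\kappa_i .\tag{12}$$
By (11) and interlacing, $|X^i_{n,k}|\le1$ for $n\le n_0$ and large $i$. By (12), $\kappa_i$, $h^i_{2,1}$ and $h^i_{2,2}$ are then bounded in $i$.

Suppose that row $n\ge n_0$ of $X^i$ is bounded in $i$. Interlacing bounds $X^i_{n+1,j}$ for $2\le j\le n$. For $k$ with $w_{2,2}<w_{n,k}<w_{2,1}$, Lemma 4 iv) bounds $h^i_{n,k}$. The first equation in (12) then bounds $X^i_{n+1,1}$, and the second bounds $X^i_{n+1,n+1}$. By induction every $X^i_\sigma$ is bounded, and hence so is every $h^i_\sigma$.

By a diagonal argument, assume that $X^i_\sigma\to X_\sigma$, $h^i_\sigma\to h_\sigma$, $\kappa_i\to\kappa$ and $\delta_i\to\delta_\infty$. Assume also that each state is either *positive*, with $w^i_\sigma\ge0$ for all large $i$, or *negative*, with $w^i_\sigma<0$ for all large $i$. By (11), $w_\sigma<w_\tau$ implies $X_\sigma\le X_\tau$. Also $X_{n_0,1}-X_{n_0,n_0}=1$. By Lemma 4 iv), $h_\sigma$ is bounded over the states with levels in any compact subset of $I$.

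*Step 2: $\delta_\infty=1$ and $\kappa=0$.* Put $\xi_\sigma=(1-\delta_\infty)X_\sigma+\kappa$, and suppose that $\xi_\sigma>0$ for some $\sigma$. Take $\tau$ with $w_\tau>w_\sigma$. By Theorem 1, row $n$ has entries $k<k'$ with levels in $(w_\sigma,w_\tau)$ and $k'-k\to\infty$. By (12),
$$h_{n,k'}-h_{n,k}=\sum_{k<j\le k'}(X_{n+1,j}-X_{n,j})+\sum_{k<j\le k'}\xi_{n,j}.$$
The left side is bounded. By interlacing, the first sum lies in $[0,X_\tau-X_\sigma]$. The second is at least $(k'-k)\xi_\sigma$, a contradiction. Taking $w_\tau<w_\sigma$ excludes $\xi_\sigma<0$ in the same way. Since $X$ is not constant, $\delta_\infty=1$ and $\kappa=0$. Thus
$$h_{n,k}=\sum_{j\le k}(X_{n+1,j}-X_{n,j}).\tag{13}$$

*Step 3: The slope of $h$.* Define the non-decreasing function $\varphi(w)=\sup\{X_\sigma:w_\sigma<w\}$ on $I$. Then $\varphi(w_\sigma-)\le X_\sigma\le\varphi(w_\sigma+)$.

By (11), there is $o\in[-\infty,\infty]$ such that states with levels below $o$ are negative and states with levels above $o$ are positive. By Lemma 4 ii), $h$ is non-increasing in the level below $o$, and $h+X$ is non-decreasing in the level above $o$. So $h_\sigma$ has finite limits $\psi(w-)$ and $\psi(w+)$ as $w_\sigma$ approaches $w$ strictly from below and from above. Call $w$ *good* if it is not a level and neither $\varphi$ nor $\psi$ jumps at $w$. All but countably many points are good. At such points write $\psi(w)$ for the common limit.

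For good $w$, let $A_n(w)=\sum_{j\le n}(X_{n,j}-\varphi(w))^+$. With $k=N_n(w)$, interlacing and (13) give
$$A_{n+1}(w)-A_n(w)=h_{n,k}+(X_{n+1,k+1}-\varphi(w))^+\longrightarrow\psi(w).$$
Hence $A_n(w)/n\to\psi(w)$. For good $w<w'$, compare $A_n(w)-A_n(w')$ with $\int_{(w,w')}N_n\,d\varphi$, entry by entry. An entry contributes equally to both unless its level lies in $(w,w')$. In that case the contributions differ by at most the jump of $\varphi$ at that level. The total difference is thus at most $\varphi(w')-\varphi(w)$. Dividing by $n$ and using Theorem 1 i), we obtain
$$\psi(w)-\psi(w')=\int_{(w,w')}s\,d\varphi .\tag{14}$$

*Step 4: $\varphi$ is affine.* Suppose that $\varphi$ jumps by $\zeta>0$ at $w$. By (14), $\psi(w-)-\psi(w+)=s(w)\zeta$. For infinitely many $n$ we have $k:=N_{n+1}(w)=N_n(w)+1$, and then
$$w_{n,k+1}<w_{n+1,k+1}<w_{n,k}\le w<w_{n+1,k}<w_{n,k-1}.$$
All these levels tend to $w$. By (13),
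$$h_{n,k+1}-h_{n,k}=X_{n+1,k+1}-X_{n,k+1}\to0,\qquad\text{so}\qquad X_{n+1,k}-X_{n,k}=h_{n,k}-h_{n,k-1}\to s(w)\zeta .$$
It follows that $X_{n,k-1}-X_{n,k}\to s(w)\zeta$ and $X_{n,k}-X_{n,k+1}\to(1-s(w))\zeta$.

If $(n,k)$ is positive infinitely often, Lemma 4 iii) applied to $(n,k)$ and $(n,k-1)$ gives $s(w)\zeta\le P(w)s(w)\zeta$. If it is negative infinitely often, the same part applied to $(n,k+1)$ and $(n,k)$ gives $0\ge P(w)(1-s(w))\zeta$. Both are impossible, because $P(w)$ and $s(w)$ lie in $(0,1)$.

So $\varphi$ is continuous, and by (14) so is $\psi$. Therefore $X_\sigma=\varphi(w_\sigma)$ and, by Lemma 4 iv), $h_\sigma=\psi(w_\sigma)$. Equations (13) and (14) now give (4). By Lemma 3, $\varphi(w)=\alpha(w-\mu)$ with $\alpha>0$. By (13) and (1), $h_\sigma=\alpha H(w_\sigma)$.

*Step 5: Locating the rivals' zero.* Multiplying all payoffs by a positive constant changes neither parameters nor probabilities, so assume that $\alpha\lambda_i=1$. With $z_i=\mu-w^i_{1,1}$, we then have $w^i_\sigma+z_i\to w_\sigma$ and $H_i(w^i_\sigma)\to H(w_\sigma)$. Assume that $z_i\to z\in[-\infty,\infty]$.

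Let a star denote translation by $z_i$, as in $P_i^*(x)=P_i(x-z_i)$. The levels are dense. By monotonicity, $P_i^*\to P$ locally uniformly on $I$. By Lemma 4 iv), $H_i^*\to H$ pointwise on $I$. The definition of $Y_i$ and Lemma 4 i) give, for $x<x'$ in $I$,
$$Y_i^*(t)=P_i^*\big(t+(\rho_i-1)(t-z_i)\big),\qquad \int_x^{x'}Y_i^*\,dt+b_i\int_{(x,x']}(t-z_i)\,dY_i^*\longrightarrow\int_x^{x'}s\,dt .\tag{15}$$
To the left of $z_i$, we have $Y_i^*\ge P_i^*$ and the measure $(t-z_i)\,dY_i^*$ is non-negative. Both signs reverse to the right of $z_i$. Hence
$$s\ge P\ \text{ on } I\cap(-\infty,z),\qquad s\le P\ \text{ on } I\cap(z,\infty).\tag{16}$$

*Claim.* Suppose that $x_0\in I\cup\{0\}$, $x_0<z$, $s(x_0)=P(x_0)$, and $(x_0-\epsilon,x_0)\subset I$ for some $\epsilon>0$. Then $\beta_i\to1$ and $s=P$ on $I$.

To prove this, let $d_i=z_i-x_0$, which is positive and bounded away from zero for large $i$. Suppose that $(\rho_i-1)d_i\ge\theta$ infinitely often, for some $\theta\in(0,\epsilon/2)$. Then (15) gives $s(t)\ge P(t-\theta)$ for $t$ just below $x_0$. Letting $t\uparrow x_0$ yields $P(x_0)\ge P(x_0-\theta)$, which is false. So $(\rho_i-1)d_i\to0$. Consequently $\rho_i\to1$ and $Y_i^*\to P$ locally uniformly on $I$.

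Next let $\omega=\limsup b_id_i$. By (15), $\omega|P'|\le s-P$ on $(x_0-\epsilon,x_0)$. As $t\uparrow x_0$, the right side vanishes while $|P'(t)|\to\beta f(\beta x_0)>0$. So $\omega=0$, which gives $b_i\to0$ and $b_iz_i\to0$. Hence $\beta_i=(1-b_i)/\rho_i\to1$, and (15) gives $s=P$ on $I$. This proves the claim. Its mirror image, with $x_0>z$ and $(x_0,x_0+\epsilon)\subset I$, follows by reversing the inequalities.

If $\beta=1$, apply the claim or its mirror image at any $x_0\in I\setminus\{z\}$. Then $\beta_i\to1$, so $\hat\beta_i\to1$, and the theorem holds.

From now on let $\beta<1$. Suppose that $z>0$. If $I$ contains positive points, (16) contradicts (7). If it does not, the claim applies at $x_0=0$ and again contradicts (7). The case $z<0$ is symmetric. So $z=0$.

*Step 6: Recovering the parameters.* Assume that $\rho_i\to\tilde\rho\in[1,\infty]$ and $b_i\to\tilde b\in[0,1]$. Suppose that $\tilde\rho=\infty$ and that $I$ contains a point $x_1<0$. Then (15) gives $s(t)\ge P(x_1)>P(0)=s(0)$ for all negative $t\in I$, contradicting the continuity of $s$. If $I$ contains a positive point, the argument is symmetric. So $\tilde\rho<\infty$.

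Now $Y_i^*(x)\to P(\tilde\rho x)$ locally uniformly on $I/\tilde\rho$. Integrating by parts in (15), taking limits and using (2), we get
$$P(\rho x)+b\rho xP'(\rho x)=P(\tilde\rho x)+\tilde b\tilde\rho xP'(\tilde\rho x)\qquad\text{whenever }\max\{\rho,\tilde\rho\}\,x\in I.\tag{17}$$
Subtract $P(0)$, divide by $x$ and let $x\to0$. Since $f(0)>0$, this gives $\tilde\rho(1+\tilde b)=\rho(1+b)=:\Gamma$. Thus $\Lambda_i\to1/\Gamma=\Lambda$, which together with Step 2 proves i).

For ii) it remains to show that $\tilde\rho=\rho$. Suppose not, and label the two numbers $\rho_1<\rho_2$. Note that $\rho_2\le\Gamma$. Define
$$g(t)=\frac{P(t)-P(0)}{t}+\beta f(0)=-\frac\beta t\int_0^t\big(f(\beta r)-f(0)\big)\,dr ,$$
so that $g(t)=O(t)$ near zero. Equation (17) says that $\Gamma g(\rho_jx)+(\Gamma-\rho_j)\rho_jx\,g'(\rho_jx)$ is the same for $j=1$ and $j=2$. Dividing by $x$ and integrating from zero gives
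$$\Gamma\int_{\rho_1x}^{\rho_2x}\frac{g(t)}t\,dt+(\Gamma-\rho_2)\,g(\rho_2x)=(\Gamma-\rho_1)\,g(\rho_1x)\qquad(\rho_2x\in I).\tag{18}$$

By assumption, $f$ is non-constant on the positive or on the negative part of $\beta I$. We treat the first case, the second being symmetric. A log-concave density is unimodal, so there is a positive $t_1\in I$ such that $f$ is monotone and non-constant on $[0,\beta t_1]$. On $(0,t_1]$ the function $g$ then has one sign, $|g|$ is non-decreasing, and $g(t_1)\ne0$.

Take $x=t_1/\rho_2$, so that (18) also holds for $|g|$. Its left side is positive, so $g(\rho_1x)\neq0$. Bounding $|g|$ below by $|g(\rho_1x)|$ on the left and dividing, we obtain
$$\Gamma\log(\rho_2/\rho_1)\le\rho_2-\rho_1 .$$
But $\Gamma\log(\rho_2/\rho_1)\ge\rho_2\log(\rho_2/\rho_1)>\rho_2-\rho_1$. This contradiction shows that $\tilde\rho=\rho$ and hence $\tilde b=b$. Therefore $\hat\beta_i\to\hat\beta$ and $\beta_i\to\beta$. ∎

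**Proof of Theorem 3.** Let $\tilde F$ equal $0$ below $\underline w$, $1-s$ on $[\underline w,\overline w)$, and $1$ from $\overline w$ on. By Lemma 2 this is a distribution function with mean $\underline w+H(\underline w)=\mu$. A fully naive agent facing it has $\tilde H(w)=\int_w^{\overline w}s=H(w)$ on $I$. By Lemma 1 and induction, her marginal values are the $w_{n,k}$.

For $w\in I$ we have $\Lambda w\in I$ and $\hat\beta\Lambda w=\beta w/(1+b)\in\beta I$. Since $f=f(0)$ on $\beta I$,
$$1-\tilde F(\Lambda w)=s(\Lambda w)=1-F(0)-(1+b)f(0)\hat\beta\Lambda w=1-F(0)-f(0)\beta w=P(w).$$
The completion probabilities therefore agree. Finally, $\Lambda>\beta$ because $\hat\beta(2-\hat\beta)<1$. In Example 2 this construction gives $I=(-4/5,4/5)$, $s(w)=1/2-15w/32$ and $\Lambda=4/5$. ∎
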